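# Self-Consistent Generalized Fiducial Quantiles: Exactness for One Parameter and Matching of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized fiducial distribution (GFD) changes when the data are transformed. Pal Majumder and Hannig asked which transformation gives its quantiles the correct frequentist coverage. We propose that, at each confidence level, the transformation should be the fiducial quantile itself.

Consider a smooth invertible data generating equation with a scalar parameter, subject to conditions at the two ends of the parameter interval. We prove that this fixed point problem has a unique solution in a weak sense that allows signed Jacobians. The solution is a confidence set with exact finite sample coverage, and it is unaffected by transformations of the data. No sufficient or ancillary statistic, independence or monotonicity is required. For independent observations with monotone likelihood ratio, the solution is the quantile of a weighted GFD.

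We also treat smooth iid models with nuisance parameters, under moment and consistency conditions. There, $k$ steps of a fixed point iteration, which localizes the GFD and adjusts the parameter of interest, give coverage error $O(n^{-k})$. For increasing one-parameter equations, under further regularity, the iterates agree with the exact solution to the same order.

## 1 Introduction

Fisher (1930) derived his fiducial distribution from a single statistic that is stochastically increasing in the parameter. In that setting the distribution is unique and its quantiles are exact confidence limits. Generalized fiducial inference (Hannig 2013; Hannig, Iyer, Lai and Lee 2016) reaches far more models, but it gives up both properties. The answer depends on the scale on which the data are compared, and coverage is in general correct only asymptotically (Borgert and Hannig 2024).

Neighbouring theories have studied the coverage error closely. Probability matching priors reduce it to $O(n^{-1})$, and in special models to $O(n^{-3/2})$ (Welch and Peers 1963; Datta and Mukerjee 2004). Data dependent priors extend their range (Sweeting 2005; Ong and Mukerjee 2010; Fraser, Reid, Marras and Yi 2010). Modified likelihood roots attain $O(n^{-3/2})$ through approximate ancillaries (Barndorff-Nielsen 1986; Fraser, Fraser and Staicu 2010). Higher orders are available from nested bootstrap sampling (Beran 1987; Hall and Martin 1988; Lee and Young 2005).

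Pal Majumder and Hannig (2016), cited below as PH, suggested using coverage to settle the non-uniqueness. They proved exactness when an $(n-1)$-dimensional ancillary exists, and they constructed first order matching transformations in two examples that lack such a reduction. They regarded exactness as often unattainable and left nuisance parameters open. This article gives one principle that addresses both questions.

We begin with notation. The data generating equation (DGE) is $X=G(U,\theta)$. Throughout, $G$ is smooth, $U$ has a smooth positive density on an open subset of $\mathbb R^N$, and each $G(\cdot,\theta)$ is a diffeomorphism from that set onto an open set $\mathcal X\subset\mathbb R^N$. The density of $X$ is $f(x,\theta)=f_\theta(x)$. We call $\theta\mapsto G(U,\theta)$ the *path* of $U$, and write
$$v(x,\theta)=\partial_\theta G(u,\theta)\big|_{u=G^{-1}(x,\theta)}$$
for its velocity. For scalar $\theta$, differentiating $Eh(G(U,\theta))$ for test functions $h$ gives
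$$\partial_\theta f+\operatorname{div}_x(fv)=0. \tag{1.1}$$
The GFD has density proportional to $f(x,\theta)J(x,\theta)$, where $J=\sum_i|v_i|$. We fix a level $\gamma=1-\alpha\in(0,1)$.

### 1.1 The Choice of Transformation

Transforming the data by $T$ changes the Jacobian to $\sum_i|\nabla T_i\cdot v|$. For coordinatewise $T$ this is the weighted Jacobian $\sum_iw_i|v_i|$ of PH. If $T=(S,\varepsilon A)$ with $S$ real and $\varepsilon\to0$, the limiting Jacobian gives the density
$$r_S(\theta\mid x)\propto f(x,\theta)\,|\nabla S(x)\cdot v(x,\theta)|. \tag{1.2}$$

This GFD has a direct meaning. Suppose that $S$ increases strictly through the value $s$ along almost every path. Let $\theta^*$ be the time of the crossing and $X^*=G(U,\theta^*)$ its place. Then (1.2) is the conditional density of $\theta^*$ given $X^*=x$.

We call $S$ **self-consistent** at level $\gamma$ if
$$P(\theta^*\le s\mid X^*)=\gamma\quad\text{a.s., for every }s\in\Theta. \tag{1.3}$$
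In words, $S(x)$ is the $\gamma$-quantile of the GFD that $S$ itself defines. Such a statistic is an exact confidence limit, because
$$P_s\{s\le S(X)\}=P(\theta^*\le s)=\gamma .$$

The difficulty is that (1.3) is a nonlinear partial differential equation for $S$. Section 2 proves existence and uniqueness, in a weak form for general DGEs and literally under monotone likelihood ratio. Section 3 solves the equation by iteration, with nuisance parameters. All numbered assumptions are collected in Appendix A.

Exact tests of a simple hypothesis can of course be built from any continuously distributed statistic. The point here is that the fiducial argument selects one of them, with no input besides the DGE.

Several ingredients come from earlier work.

- Solving $S(G(U,\theta))=s$ for $\theta$ and conditioning appears in Lindqvist and Taraldsen (2005) and Taraldsen and Lindqvist (2018). The unconditional version is the implicit bootstrap of Orso et al. (2024). Related coarea formulas are in Liu, Hannig and Murph (2022).
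- With $S$ the maximum likelihood estimator, (1.2) is the posterior under the default prior of Fraser, Reid, Marras and Yi (2010).
- Computing the mass of a basin from a prescribed divergence is the idea of gravitational allocation (Nazarov, Sodin and Volberg 2007; Chatterjee et al. 2010). It is related to Smirnov's (1994) decomposition of vector fields into curves.
- Invariant unordered hypersurfaces of monotone systems go back to Hirsch (1988).

## 2 In What Sense Is the Fiducial Argument Exact and Unique?

Let $\Theta=(\theta_-,\theta_+)$. For $s\in\Theta$ define a vector field on the sample space by
$$Z_s(x)=\int_\Theta\big(\gamma-1\{\theta\le s\}\big)f(x,\theta)v(x,\theta)\,d\theta. \tag{2.1}$$
For smooth increasing $S$, equation (1.3) says that $Z_s\cdot\nabla S=0$ on $\{S=s\}$. To allow irregular solutions, we replace the indicator of $\{S\ge s\}$ by a smoothed version.

For a locally Lipschitz function $h$, let
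$$V(h)=\iint|\nabla h\cdot v|\,f\,dx\,d\theta$$
be its expected variation along a path. A **cut** is a locally Lipschitz $\kappa:\mathcal X\to[0,1]$ with $V(\kappa)<\infty$ that tends to $0$ at $\theta_-$ and to $1$ at $\theta_+$ along almost every path. Its **defect** at $s$ is
$$\mathcal D_s(\kappa)=\int_{\mathcal X}|Z_s\cdot\nabla\kappa|\,dx .$$

If $\kappa$ is nondecreasing along paths, then $m_\kappa(x)=\int f\,\nabla\kappa\cdot v\,d\theta$ is a probability density on the transition zone of $\kappa$, and
$$\mathcal D_s(\kappa)=\int\Big|\gamma-\int_{\theta_-}^s r_\kappa(\theta\mid x)\,d\theta\Big|\,m_\kappa(x)\,dx .$$
Thus the defect is the mean violation of self-consistency. For other cuts the Jacobian keeps its sign, so backward crossings count negatively.

Assumption A.1 asks that probability mass leave compact sets at an integrable rate as $\theta\to\theta_\pm$, that paths not oscillate at infinity, and that at least one cut exist.

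**Theorem 2.1.** *Suppose Assumption A.1 holds. For each $s\in\Theta$ there is a Borel set $E_s\subset\mathcal X$ with the following properties.*

*(a) (Stability.) For every cut $\kappa$,*
$$\int|1_{E_s}-\kappa|\,dP_s\le\mathcal D_s(\kappa).$$

*(b) (Existence.) For every cut $\kappa$ there are $C^1$ diffeomorphisms $T_m$ of $\mathcal X$ such that each $\kappa\circ T_m$ is a cut and $\mathcal D_s(\kappa\circ T_m)\to0$.*

*(c) (Uniqueness.) Every sequence of cuts with defect tending to zero converges to $1_{E_s}$ in $L^1(P_s)$. Up to null sets, $E_s$ is equivariant under smooth diffeomorphisms of the data and increasing smooth diffeomorphisms of the parameter.*

*(d) (Exactness.) $P_s(E_s)=\gamma$. More generally, $P_s(E_s\mid A)=\gamma$ for every $C^1$ statistic $A$ that is constant along paths.*

*In particular, $\{s:X\in E_s\}$ is a confidence set with coverage exactly $\gamma$ at every parameter value.*

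**Proof.** Expectations involving $X$ are under $P_s$. By (1.1) and Assumption A.1(a), $Z_s$ is $C^1$ and
$$\operatorname{div}Z_s=\gamma f_s+(1-\gamma)f_s=f_s .$$
Put $W=Z_s/f_s$. Let $\varphi_t(x)$ be its flow, defined on the maximal interval $-\sigma(x)<t<\tau(x)$. We call its integral curves *trajectories*, to distinguish them from the paths of the DGE.

Liouville's formula gives $f_s(\varphi_tx)\det D\varphi_t(x)=e^tf_s(x)$. Hence, for $h\ge0$ and $t>0$,
$$E[h(\varphi_tX);\tau>t]=e^{-t}E[h(X);\sigma>t],\qquad E[h(\varphi_{-t}X);\sigma>t]\le e^tEh(X). \tag{2.2}$$

*Step 1: $\sigma=\infty$ almost surely.* Let $\chi_m$ be the cutoffs of Assumption A.1(b). Split $V(\chi_m)=V_m^-+V_m^+$ according to $\theta<s$ or $\theta>s$. The mean of $\chi_m$ under $P_\theta$ tends to zero at both ends of $\Theta$, so $V_m^\pm\ge E\chi_m(X)\to1$. Since $\limsup V(\chi_m)\le2$, both parts tend to $1$. Therefore
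$$E|W\cdot\nabla\chi_m|\le\gamma V_m^++(1-\gamma)V_m^-\to1 .$$
Integration by parts gives $E\,W\cdot\nabla\chi_m=-E\chi_m\to-1$. It follows that $E(W\cdot\nabla\chi_m)_+\to0$.

If $\sigma(x)\le T<\infty$, the backward trajectory leaves every compact set, and so
$$\chi_m(x)\le\int_0^{\sigma(x)}(W\cdot\nabla\chi_m)_+(\varphi_{-t}x)\,dt .$$
By (2.2), $E[\chi_m;\sigma\le T]\le e^TE(W\cdot\nabla\chi_m)_+\to0$. This proves the claim.

Now (2.2) shows that $\tau$ is standard exponential and that
$$E\int_0^\tau h(\varphi_tX)\,dt=Eh(X). \tag{2.3}$$

*Step 2: where trajectories end.* Let $h$ be bounded and locally Lipschitz, with $V(h)<\infty$. Let $h_\pm$ be its almost sure limits along the path at $\theta_\pm$. Almost every path and almost every trajectory spends zero time in a given null set, so the chain rule applies to $h$ along both.

By (2.3), the expected variation of $h$ along the forward trajectory is $\int|Z_s\cdot\nabla h|\le V(h)$. Thus $h_\infty=\lim_{t\uparrow\tau}h(\varphi_tX)$ exists almost surely, and
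$$Eh_\infty-Eh(X)=\int Z_s\cdot\nabla h=\gamma\{Eh_+-Eh(X)\}-(1-\gamma)\{Eh(X)-Eh_-\}.$$
That is,
$$Eh_\infty=\gamma Eh_++(1-\gamma)Eh_- . \tag{2.4}$$

*Step 3: parts (a) and (d).* Let $\kappa,\kappa'$ be cuts. Apply (2.4) to $\kappa(1-\kappa)$, to $(\kappa-\kappa')^2$ and to $\kappa$. We obtain $\kappa_\infty\in\{0,1\}$ a.s., $\kappa_\infty=\kappa'_\infty$ a.s., and $E\kappa_\infty=\gamma$. Define
$$E_s=\{x:\kappa(\varphi_tx)\to1\text{ as }t\uparrow\tau(x)\}.$$
Then $|1_{E_s}(X)-\kappa(X)|$ is at most the variation of $\kappa$ along the trajectory, whose mean is $\mathcal D_s(\kappa)$. This is (a).

If $A$ is constant along paths, then $\nabla A\cdot v=0$, so $A$ is also constant along trajectories. For bounded smooth $g$, (2.4) applied to $g(A)\kappa$ gives $E[g(A)1_{E_s}]=\gamma Eg(A)$. This is (d).

*Step 4: parts (b) and (c).* Take smooth compactly supported functions $0\le\zeta_m\le1$ that equal $1$ on any given compact set for large $m$. Let $T_m$ be the time $m$ map of the field $\zeta_mW$. It is a $C^1$ diffeomorphism, equal to the identity outside a compact set. The difference $\kappa\circ T_m-\kappa$ is Lipschitz with compact support, so $\kappa\circ T_m$ is a cut by Assumption A.1(a).

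The map $T_m$ slides each trajectory along itself, preserving order. If $\tau<\infty$, it fixes a final segment. Write $T_mX=\varphi_{t_m}X$; then $t_m\to\tau$. The variation of $\kappa\circ T_m$ along the trajectory of $X$ equals the variation of $t\mapsto\kappa(\varphi_tX)$ over $[t_m,\tau)$. Its mean is $\mathcal D_s(\kappa\circ T_m)$, which tends to zero by dominated convergence. This is (b).

The first assertion of (c) follows from (a). By (b) it characterizes $E_s$. Cuts and defects are unchanged by the stated changes of variables, which gives the second assertion. ∎

**Remark 2.2.** Suppose $x=(y,A)$, where $A$ is constant along paths and has density $p$, and $y$ is real and increasing along paths. If $F$ is the conditional distribution function of $y$, then
$$Z_s=p(A)\{F(y\mid A,s)-(1-\gamma)\}\,\partial_y .$$
Hence $E_s=\{1-F(y\mid A,s)<\gamma\}$, which is the exact conditional solution in Section 2 of PH. In general, the trajectories of $Z_s$ take the place of the ancillary contours.

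Theorem 2.1 does not assert that the confidence set is an interval. The next result gives a class of models in which it is, and in which (1.3) holds literally.

Write $x\ll y$ if $x_i<y_i$ for all $i$. Call $S:\mathcal X\to\Theta$ **monotone** if it is continuous, if $S(x)<S(y)$ whenever $x\ll y$, and if for each $s\in\Theta$ almost every path meets $\{S=s\}$.

**Theorem 2.3.** *Let $X_i=F_i^{-1}(U_i,\theta)$, $i=1,\dots,N$, be independent, each ranging over an open interval, with $v_i>0$. Suppose that $f_i(x,\theta')/f_i(x,\theta)$ is nondecreasing in $x$ for $\theta'>\theta$, and that Assumption A.1(a) holds.*

*Then for each $\gamma$ there is exactly one monotone self-consistent statistic $S_\gamma$. It is nondecreasing in $\gamma$, the sets $\{S_\gamma\ge s\}$ and $E_s$ agree almost everywhere, and*
$$P_\theta(\theta\le S_\gamma)=\gamma\qquad\text{for all }\theta\text{ and }\gamma .$$
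*Each level set of $S_\gamma$ is a Lipschitz hypersurface. At almost every point $x$ of it, $S_\gamma(x)$ is the $\gamma$-quantile of the GFD with Jacobian $\sum_iw_i|v_i|$, where $w\ge0$ is the normal at $x$.*

The proof is in Appendix B.1.

### 2.1 Examples

**(A) Increasing equations.** Let $\mathcal X$ be a product of intervals, and let every coordinate of $G$ be nondecreasing in $\theta$. The coordinates may be dependent. Then part (a) of Assumption A.1 implies parts (b) and (c).

Indeed, we may take $\mathcal X=(0,1)^N$. For $\chi_m$, use a product of a coordinatewise increasing function and a coordinatewise decreasing function, both with values in $[0,1]$. Its variation along a path is at most $2$. By part (a), almost every path ends on the boundary of the cube, so
$$\kappa(x)=\frac{\prod x_i}{\prod x_i+\prod(1-x_i)} \tag{2.5}$$
is a cut.

**(B) Correlation in Basu's (1964) bivariate normal model.** Here $(V_1,V_2)=((1+\rho)U_1,(1-\rho)U_2)$, with $U_1,U_2$ independent $\chi^2_n/n$ variables. On compact sets, the density and its derivatives vanish faster than any power of $1-|\rho|$. Theorem 2.3 applies to $(V_1,-V_2)$. So this example of PH has exact fiducial quantiles for every $n$.

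**(C) The family $N(\mu,\mu^q)$, with $\mu,q>0$ and $n\ge2$.** The sample mean and standard deviation are $(\bar X,Y)=(\mu+\mu^{q/2}U_1,\ \mu^{q/2}U_2)$. These paths need not be monotone.

On compact sets, $f$, $fv$ and $\nabla_x(fv)$ vanish faster than any power as $\mu\to0$. They are $O(\mu^{-2})$ as $\mu\to\infty$. Along a path, $\bar x^2+y^2+y^{-2}$ is a sum of at most four powers of $\mu$, so Remark A.4 applies. Finally, $y/(1+y)$ is a cut. Theorem 2.1 therefore covers the other example of PH for every $q$.

**(D) Autoregression.** Let $X_t=\theta X_{t-1}+U_t$ for $t\le n$, with $X_0=1$, standard normal errors and $\theta\in\mathbb R$. Then $f\le e^{-(x_1-\theta)^2/2}$, while $v$ and $\nabla_x\log f$ are polynomials. Remark A.4 applies to $|x|^2$, and $\Phi(x_1)$ is a cut, where $\Phi$ is the normal distribution function. Theorem 2.1 holds on the whole line, including the unit roots and the explosive region.

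## 3 A Recipe for Probability Matching of Every Order

Now let $X_i=G_1(U_i,\theta)\in\mathbb R^d$, $i=1,\dots,n$, be iid with density $f_1$. Let $\theta=(\psi,\lambda)$ range over an open subset of $\mathbb R^p$, with $\psi$ the scalar parameter of interest.

Put $L=n^{-1}\log f$. Let $\hat\theta=(\hat\psi,\hat\lambda)$ be the likelihood estimator, and let $\hat\jmath=-\partial_\theta^2L(x,\hat\theta)$. Write
$$\Gamma_{a,b}\,x=G(G^{-1}(x,a),b)$$
for the sample obtained by extracting the noise from $x$ at $a$ and reusing it at $b$. Define
$$c=\nabla_b\,\hat\psi(\Gamma_{\hat\theta(x),b}\,x)\big|_{b=\hat\theta(x)},\qquad e=\frac{\hat\jmath^{-1}c}{(\hat\jmath^{-1}c)_1}.$$
The vector $e$ estimates the least favourable direction.

Let $\delta_n=n^{-1/2}\log n$. Fix a smooth function $0\le\chi\le1$ on $\mathbb R^p$ that equals $1$ on the unit ball and is positive exactly on the open ball of radius $2$. We call $\{|\theta-\hat\theta|\le2\delta_n\}$ the *window*.

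Given a real statistic $S$, construct a new statistic $\mathcal QS$ as follows.

(a) *Use $S$ as the transformation.* Put $\mathbf S=\hat\theta+(S-\hat\psi)e$, whose first coordinate is $S$. Form the localized GFD
$$R_S(d\theta\mid x)\propto\chi\Big(\frac{\theta-\hat\theta}{\delta_n}\Big)f(x,\theta)J_S(x,\theta)\,d\theta,\qquad J_S=\det(\nabla\mathbf S\,v)=\det\partial_b\mathbf S(\Gamma_{\theta,b}\,x)\big|_{b=\theta}.$$

(b) *Adjust for the nuisance parameters.* Put $H_S(x,\theta)=S(\Gamma_{\theta,\mathbf S(x)}\,x)$. Let $\psi_S(x,\theta)$ be the solution $t$, with $|t-\hat\psi|<n^{-1/4}$, of
$$H_S\big(x,\hat\theta+(t-\hat\psi)e\big)=H_S(x,\theta). \tag{3.1}$$

(c) *Take the quantile.* Let $\mathcal QS(x)$ be the $\gamma$-quantile of $\psi_S(x,\theta)$ under $R_S(\cdot\mid x)$.

The domain of $\mathcal QS$ is the open set of samples where these objects are defined, where the left side of (3.1) has negative $t$-derivative for $|t-\hat\psi|\le n^{-1/4}$, and where $J_S>0$ and $\partial_\psi H_S<0$ on the window. On this domain $\mathcal QS$ is smooth if $S$ is. Outside it, any value may be reported.

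For $p=1$ we have $\mathbf S=S$ and $\psi_S=\theta$. Then $\mathcal QS$ is simply the quantile of the localized density (1.2). Define
$$S_0=\hat\psi,\qquad S_{k+1}=\mathcal QS_k .$$

### 3.1 Main Results

Assumption A.2 consists of nonsingular information, moment bounds on derivatives of the log density, and consistency of $\hat\theta$.

**Theorem 3.1.** *Suppose Assumption A.2 holds at $\theta_0=(\psi_0,\lambda_0)$. For every fixed $k\ge1$ and $\gamma\in(0,1)$,*
$$P_{\theta_0}(\psi_0\le S_k)=\gamma+O(n^{-k}).$$
*Moreover, $S_k=\hat\psi+\Phi^{-1}(\gamma)\{(I^{-1})_{11}/n\}^{1/2}+o_P(n^{-1/2})$, where $I$ is the information at $\theta_0$.*

In the terminology of PH, $S_k$ matches to order $2k-1$ at level $\gamma$. Its construction uses derivatives and integrals over the parameter space. It needs no sampling expectations or cumulants, and the proof uses no Edgeworth expansion.

The next theorem identifies what the iteration approximates. Assumption A.3 requires an increasing DGE and adds regularity in the observations.

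**Theorem 3.2.** *Let $p=1$, and suppose Assumptions A.2 and A.3 hold. Let $E_{\theta_0}$ be the exact set of Theorem 2.1 for sample size $n$. For every fixed $k\ge1$ and $\gamma\in(0,1)$,*
$$P_{\theta_0}\big(E_{\theta_0}\,\triangle\,\{\theta_0\le S_k\}\big)=O(n^{-k}).$$

Under these assumptions, therefore, the exact test of $\theta_0$ agrees asymptotically with the usual efficient test.

**Remark 3.3.** For $p=1$, the first step uses the weights $w_i=\partial_x\partial_\theta\log f_1(x_i,\hat\theta)$. In Example (B), the weights on $(V_1,-V_2)$ are proportional to $(1\pm\hat\rho)^{-2}$. These are asymptotically the weights $V_1^{-2},V_2^{-2}$ of the reciprocal transformation that PH found by solving their matching equation.

**Remark 3.4.** For $p>1$, a transformation of the data alone cannot suffice. In the model $N_p(\mu,\mathrm{Id})$ with its location DGE, every transformation gives the flat prior posterior. That posterior is not first order matching for $|\mu|$ (Stein 1985). This is the reason for step (b). The choice of $e$ is what gains a full factor of $n$ at each step. Constrained estimates play a similar role in the bootstrap (DiCiccio, Martin and Stern 2001; Lee and Young 2005).

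## 4 Conclusion and Open Questions

For a scalar parameter and under Assumption A.1, self-consistency removes the dependence of the fiducial argument on transformations of the data, and it restores exact coverage. In the iid models of Section 3, the same principle yields any polynomial order of accuracy, with nuisance parameters.

The transformation depends on the whole sample and on the level. The solution is unique only relative to the DGE, so two equations that couple the $P_\theta$ differently may still disagree. Three questions remain.

1. **Nesting.** Beyond monotone likelihood ratio, when are the sets $E_s$ nested in $s$ and $\gamma$?
2. **Non-regular models.** Does Theorem 2.1 extend to supports that depend on $\theta$?
3. **Small samples.** How accurate is $S_2$ for small $n$? We have not studied this numerically.

## Appendix A: Assumptions

**Assumption A.1.**

(a) For each compact $K\subset\mathcal X$, $\sup_Kf(\cdot,\theta)\to0$ as $\theta\to\theta_\pm$, and $\int_\Theta\sup_K\{|fv|+|\nabla_x(fv)|\}\,d\theta<\infty$.

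(b) There are compactly supported $C^1$ functions $\chi_m:\mathcal X\to[0,1]$ with $\chi_m\to1$ pointwise and $\limsup V(\chi_m)\le2$.

(c) A cut exists.

In the iid setting, an event holds *with overwhelming probability* (w.o.p.) if its $P_{\theta_0}$-probability is $1-O(n^{-r})$ for every $r$. For a *word* $w=(a_1,b_1,\dots,a_m,b_m)$, put $\Gamma_w=\Gamma_{a_m,b_m}\cdots\Gamma_{a_1,b_1}$. This map acts on each observation separately. The letter $B$ denotes a ball centred at $\theta_0$ that does not depend on $n$.

**Assumption A.2.**

(a) The matrix $I=-E_{\theta_0}\partial_\theta^2\log f_1(X_1,\theta_0)$ is positive definite.

(b) For all $m,r$ there is a $B$ such that the $C^r$ norm of $(w,\theta)\mapsto\log f_1(\Gamma_wX_1,\theta)$ on $B^{2m+1}$ has finite moments of all orders under $P_{\theta_0}$.

(c) The estimator $\hat\theta$ is a smooth root of the likelihood equation on an open set of samples. For all $m$ and $\varepsilon>0$ there is a $B$ such that, w.o.p., $\hat\theta(\Gamma_wX)$ is defined and lies within $\varepsilon$ of $\theta_0$ for all $w\in B^{2m}$.

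**Assumption A.3.** The observations range over $\mathbb R^d$ and have all moments for $\theta$ near $\theta_0$. Every coordinate of $\partial_\theta G_1$ is positive. Assumption A.1(a) holds for all large $n$. Assumption A.2(b) remains true when $\Gamma_w$ may also contain translations $x\mapsto x+t$, with each $t$ an additional variable near $0$.

### A.1 Remarks

**Remark A.4.** Here is a sufficient condition for A.1(b). Let $\rho\ge0$ be smooth with compact sublevel sets. Suppose that along almost every path $\rho$ tends to infinity at both ends and has at most $M$ monotone pieces.

Take $\chi_m=g(\rho/m)$, with $g$ smooth and nonincreasing, $g=1$ on $[0,1]$ and $g=0$ on $[2,\infty)$. Along such a path, the variation of $\chi_m$ is at most $M$, and it equals $2$ for large $m$. Dominated convergence gives $V(\chi_m)\to2$.

**Remark A.5.** Assumption A.2 holds for Gaussian models $X_i=\mu(\theta)+\Sigma(\theta)^{1/2}U_i$ in which $\theta\mapsto(\mu,\Sigma)$ is a smooth embedding. There $\Gamma_w$ is affine, the log density is quadratic, and $\hat\theta$ is a smooth function of the first two sample moments near the model.

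## Appendix B: Proofs

### B.1 Proof of Theorem 2.3

Take $\mathcal X=(0,1)^N$. Let $\mu_\pm$ be the laws of the endpoints $G(U,\theta_\pm)$. As in Example (A), $\mu_+$ is carried by the boundary points with no coordinate equal to $0$, and $\mu_-$ by those with no coordinate equal to $1$.

Apply (2.4) to smooth functions on the closed cube. This shows that the trajectory of $X\sim P_s$ converges, and that its limit has law $\gamma\mu_++(1-\gamma)\mu_-$. In view of (2.5), we may use the version
$$E_{s,\gamma}=\{x:\text{all coordinates of the forward trajectory stay bounded away from }0\}.$$
This set is invariant under the flow. We omit $\gamma$ when it is fixed.

*Step 1: comparison.* We have
$$W_i(x)=\int\big(\gamma-1\{\theta\le s\}\big)\,v_i(x_i,\theta)\prod_l\frac{f_l(x_l,\theta)}{f_l(x_l,s)}\,d\theta .$$
The first factor has the sign of $\theta-s$, and so does the $x_j$-derivative of the product. Hence $\partial_jW_i\ge0$ for $j\ne i$. Kamke's comparison theorem (see Smith 1995, Chapter 3) applies: if $\dot x\le W(x)$, $\dot y\ge W(y)$ and $x(0)\le y(0)$, then $x(t)\le y(t)$ while both exist.

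Let $x\in E_{s,\gamma}$, $y\ge x$, $s'\le s$ and $\gamma'\ge\gamma$. The field $Z'$ for $(s',\gamma')$ satisfies $Z'\ge Z_s$. So the solution $y(t)$ of $\dot y=Z'(y)/f_s(y)$ dominates $\varphi_tx$.

The trajectory of $x$ cannot cease to exist first, since it would then be confined to a compact box. Thus $y(t)$ stays away from $0$. It traces the trajectory for $(s',\gamma')$ at a different speed, so $y\in E_{s',\gamma'}$. We conclude that the $E_{s,\gamma}$ are upper sets, decreasing in $s$ and increasing in $\gamma$.

*Step 2: the statistic.* Put $S(x)=\sup\{s:x\in E_s\}$. It is nondecreasing in $x$ and in $\gamma$, and $\{S>s\}\subset E_s\subset\{S\ge s\}$.

For $s$ near $\theta_-$ we have $W(x)\gg0$, so $\varphi_tx\ge x$ and $x\in E_s$. For $s$ near $\theta_+$ we have $W\ll0$ near $x$. Trajectories from nearby points then stay away from $1$, so almost none of these points lie in $E_s$. Since $E_s$ is an upper set, $x\notin E_s$. Hence $S(x)\in\Theta$.

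The map $t\mapsto P_t$ is continuous in total variation, so $P_s(E_t)\to\gamma$ as $t\to s$. Therefore $\{S=s\}$ is null. If $x\ll y$ and $S(x)=S(y)$, then $S$ would be constant on the box between them. So $x\ll y$ implies $S(x)<S(y)$.

To prove continuity, let $s'<s$ and $x\in\overline{E_s}\cap\mathcal X$. Let $\varphi'$ be the flow of $Z_{s'}/f_s$. Since $Z_{s'}\gg Z_s$, for small $t>0$ we have $\varphi'_tx\gg\varphi_tx\in\overline{E_s}$. Thus $\varphi'_tx\in\operatorname{int}E_s\subset\operatorname{int}E_{s'}$, and invariance gives $x\in\operatorname{int}E_{s'}$. It follows that $\{S>s\}$ is open and $\{S\ge s\}$ is closed.

*Step 3: almost every path meets $\{S=s\}$.* By invariance, $\mu_+$ is carried by the closure of $E_s$ in the closed cube. Let $\mathcal N$ consist of the points $z$ of this closure for which no $y\in E_s$ satisfies $y\ll z$.

Consider a face on which some coordinates equal $1$ and the others range over $(0,1)$. The set $\mathcal N$ meets each line parallel to the diagonal of this face at most once, so it is Lebesgue null in the face. It also omits the vertex $(1,\dots,1)$.

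For $\theta>s$, monotone likelihood ratio gives $f_i(x,\theta)\le f_i(x,s)/\{1-F_i(x,s)\}$. Hence the product measure $\mu_+$ is absolutely continuous on each such face, and $\mu_+(\mathcal N)=0$. So almost every path eventually lies in $E_s$. By symmetry, almost every path starts outside $E_s$. Thus $S$ is monotone.

*Step 4: self-consistency.* A level set $\Sigma$ of any monotone statistic contains no pair $x\ll y$. It is therefore a Lipschitz graph over an open subset of $(1,\dots,1)^\perp$, with a unit normal $w\ge0$ almost everywhere.

The map $(x,\theta)\mapsto G^{-1}(x,\theta)$ is injective on $\Sigma\times\Theta$, and its image has probability one. By the area formula, $(X^*,\theta^*)$ has density $f\,w\cdot v>0$ with respect to surface measure times $d\theta$. So (1.3) is equivalent to $w\cdot Z_s=0$ almost everywhere on $\Sigma$.

For our statistic, $\Sigma=\partial E_s$ is invariant under the flow. Hence $Z_s$ is tangent to it wherever the normal exists.

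*Step 5: uniqueness.* Let $S'$ be monotone and self-consistent, and put $\Sigma'=\{S'=s\}$. By Step 4, the locally Lipschitz map $(x,t)\mapsto\varphi_tx$, $x\in\Sigma'$, has zero Jacobian almost everywhere. Its image is null. So almost no trajectory meets $\Sigma'$.

Almost every path crosses $\Sigma'$. Hence $S'>s$ near $\mu_+$-almost every point, and $S'<s$ near $\mu_-$-almost every point. It follows that $\{S'>s\}=E_s$ almost everywhere, for every $s$. By continuity, $S'=S$. ∎

### B.2 Three Lemmas

Consider a sequence of smooth functions $h=h_n(x,\theta_1,\dots,\theta_l)$, each defined on an open set. Call it **regular** if for all $m,r$ there are $B$ and $C$ such that, w.o.p.,
$$(w,\theta_1,\dots,\theta_l)\mapsto h(\Gamma_wX,\theta_1,\dots,\theta_l)$$
is defined on $B^{2m+l}$ and has $C^r$ norm at most $C$. Write $h=\mathcal O(\rho_n)$ if $h/\rho_n$ is regular.

Regularity is preserved by sums, products and parameter derivatives. It is preserved on replacing $x$ by $\Gamma_{a,b}x$, which only lengthens the word. By the chain rule, it is also preserved when $a$, $b$ or a $\theta_i$ is replaced by a regular statistic that is consistent in the sense of A.2(c).

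**Lemma B.1.** *Under Assumption A.2, $L,\hat\theta,c,e$ are regular. For all $m$ and $\varepsilon>0$ there is a $B$ such that, w.o.p., $|\hat\theta(X)-\theta_0|\le\varepsilon\delta_n$ and*
$$\|\partial_\theta^2L(x,\theta)+I\|+\|\partial_b\hat\theta(\Gamma_{a,b}x)-\mathrm{Id}\|+\|\partial_a\hat\theta(\Gamma_{a,b}x)+\mathrm{Id}\|\le\varepsilon \tag{B.1}$$
*for all $x=\Gamma_wX$, $w\in B^{2m}$, and $a,b,\theta\in B$.*

**Proof.** An average of iid variables with all moments is, w.o.p., within $\varepsilon\delta_n$ of its mean. To see this, truncate at $n^{1/4}$ and use Bernstein's inequality. With A.2(b), this shows that $L$ is regular and bounds the first term of (B.1). Implicit differentiation and A.2(c) then show that $\hat\theta$ is regular.

Since $\Gamma_{\theta_0,b}X_1$ has density $f_1(\cdot,b)$, the function $\theta\mapsto E\log f_1(\Gamma_{\theta_0,b}X_1,\theta)$ is maximal at $b$. Thus
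$$E\,\partial_\theta\log f_1(\Gamma_{\theta_0,b}X_1,\theta)\big|_{\theta=b}=0 .$$
Taking $b=\theta_0$ bounds the score, and hence $\hat\theta(X)-\theta_0$. Differentiating in $b$ gives $E\,\partial_b\partial_\theta\log f_1=I$ at $\theta_0$.

Consequently $\partial_b\hat\theta(\Gamma_{\theta_0,b}X)=\hat\jmath^{-1}\partial_b\partial_\theta L$ at $b=\theta_0$ is, w.o.p., as close to the identity as we please. Since $\Gamma_{a,a}$ is the identity map, $\partial_a=-\partial_b$ at $a=b$. Regularity extends these estimates to a small ball. In particular $c$ is close to $(1,0,\dots,0)$, so $e$ is regular. ∎

**Lemma B.2.** *Let $\ell,J,\Psi$ be smooth functions of $(\xi,\beta)$, where $\xi$ is an auxiliary vector and $\beta$ lies in a fixed ball about $0\in\mathbb R^p$. They may depend on $n$. Suppose that $\ell$, $\nabla_\beta\ell$ and $\Psi$ vanish at $\beta=0$, and that*
$$-\nabla^2_\beta\ell\ge C^{-1}\mathrm{Id},\qquad J\ge C^{-1},\qquad\partial_{\beta_1}\Psi\ge C^{-1}.$$
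*Let $q(\xi)$ be the $\gamma$-quantile of $\Psi$ under the density proportional to $\chi(\beta/\delta_n)e^{n\ell}J$. Put*
$$\varsigma^2(\xi)=\nabla_\beta\Psi^\top(-\nabla_\beta^2\ell)^{-1}\nabla_\beta\Psi\big|_{\beta=0}.$$
*For each $r$ there is an $r'$ with the following property. If the three functions have $C^{r'}$ norm at most $C$, then for large $n$ the density of $\Psi$ is at most $C'\sqrt n$, and*
$$\|q-n^{-1/2}\Phi^{-1}(\gamma)\varsigma\|_{C^r}\le C'/n .$$
*The constant $C'$ and the threshold for $n$ are uniform over such functions.*

**Proof.** Substitute $y=\sqrt n\,(\Psi,\beta_2,\dots,\beta_p)$. By Taylor's theorem,
$$n\ell=-\tfrac12y^\top\Sigma(\xi)^{-1}y+n^{-1/2}\rho(\xi,y),\qquad\Sigma_{11}=\varsigma^2 ,$$
where the derivatives of $\rho$ up to order $r+1$ are $O((1+|y|)^3)$.

Multiply $J$ by the Jacobian of the substitution and normalize the product at $y=0$. The result differs from $1$ by $O(n^{-1/2}(1+|y|))$, with the same bound for derivatives. The cutoff has bounded derivatives in $(\xi,y)$. It equals $1$ for $|y|\le c_1\log n$ and vanishes for $|y|\ge c_2\log n$.

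Hence the unnormalized density of $y$ differs from $\exp(-y^\top\Sigma^{-1}y/2)$ by $O(n^{-1/2}e^{-c_3|y|^2})$, together with all derivatives up to order $r+1$. After integration, the distribution function of $y_1$ is within $O(n^{-1/2})$ of $\Phi(t/\varsigma(\xi))$ in the $C^{r+1}$ norm in $(\xi,t)$. This gives the density bound, and the implicit function theorem gives the bound on $q$. ∎

**Lemma B.3.** *Suppose Assumption A.2 holds and $S=\hat\psi+\mathcal O(n^{-1/2})$. Then $\mathcal QS=\hat\psi+\mathcal O(n^{-1/2})$. If also $S'-S=\mathcal O(\rho_n)$ with $\rho_n\le n^{-1/2}$, then*
$$\mathcal QS'-\mathcal QS=\mathcal O(\rho_n/n).$$

**Proof.** Put $S^\eta=S+\eta(S'-S)/\rho_n$ for $0\le\eta\le\rho_n$. This family is regular jointly in $\eta$, meaning that its $\eta$-derivatives obey the same bounds. Also $\mathbf S^\eta=\hat\theta+\mathcal O(n^{-1/2})$ at each $\eta$, uniformly.

Thus $J_{S^\eta}$ and $H_{S^\eta}$ are jointly regular. By (B.1), on a small ball $J_{S^\eta}$ is close to $1$ and $\nabla_\theta H_{S^\eta}$ is close to $(-1,0,\dots,0)$. Recall that $e$ is bounded and has first coordinate $1$. So (3.1) has a jointly regular local solution $\psi_{S^\eta}$, with $\partial_\psi\psi_{S^\eta}$ close to $1$. On the window it lies within $O(\delta_n)$ of $\hat\psi$. In particular, the samples $\Gamma_wX$ lie in the domain of $\mathcal QS^\eta$ w.o.p.

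Apply Lemma B.2 with $\xi=(w,\eta)$, $\beta=\theta-\hat\theta$, $\ell=L(x,\theta)-L(x,\hat\theta)$ and $\Psi=\psi_{S^\eta}-\hat\psi$. Jointly in $\eta$,
$$\mathcal QS^\eta=\hat\psi+n^{-1/2}\Phi^{-1}(\gamma)\varsigma_\eta+\mathcal O(n^{-1}),\qquad\varsigma_\eta^2=c_\eta^\top\hat\jmath^{-1}c_\eta, \tag{B.2}$$
where $c_\eta=\nabla_\theta H_{S^\eta}/(e\cdot\nabla_\theta H_{S^\eta})$ at $\theta=\hat\theta$. Taking $S'=S$ proves the first assertion.

At $\hat\theta$ we have $\nabla_\theta H_{S^\eta}=-c+\mathcal O(n^{-1/2})$. Hence $c_\eta-c_*=\mathcal O(n^{-1/2})$, where $c_*=c/(e\cdot c)$. Now $(c_\eta-c_*)\cdot e=0$, and $\hat\jmath^{-1}c_*$ is parallel to $e$. The cross term in $\varsigma_\eta^2$ therefore vanishes:
$$\varsigma_\eta^2=c_*^\top\hat\jmath^{-1}c_*+(c_\eta-c_*)^\top\hat\jmath^{-1}(c_\eta-c_*).$$
Since $\partial_\eta c_\eta$ is regular, $\partial_\eta\varsigma_\eta=\mathcal O(n^{-1/2})$. By (B.2), $\partial_\eta\mathcal QS^\eta=\mathcal O(n^{-1})$. Integrate over $[0,\rho_n]$. ∎

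### B.3 Proof of Theorem 3.1

Write $S=S_k$. By Lemma B.3 and induction,
$$S=\hat\psi+\mathcal O(n^{-1/2}),\qquad\mathcal QS-S=\mathcal O(n^{-k-1/2}). \tag{B.3}$$
The second assertion of the theorem follows from (B.1) and (B.2).

Put $\pi(x)=R_S\{\psi_S\le S(x)\mid x\}$. By (B.3) and the density bound in Lemma B.2, w.o.p. $|\pi-\gamma|\le Cn^{-k}$ at the samples $\Gamma_wX$. The left side of (3.1) decreases in $t$, and $H_S(x,\mathbf S(x))=S(x)$. Therefore
$$\pi(x)=R_S\big\{\theta:S(\Gamma_{\theta,\mathbf S(x)}\,x)\ge S(x)\ \big|\ x\big\}. \tag{B.4}$$

Fix a small $B$. Let $M$ be the set of samples $x$ in the domain of $\mathcal QS$ such that

- $\mathbf S(x)=\theta_0$ and $|\hat\theta(x)-\theta_0|\le\delta_n/2$;
- $|\pi(x)-\gamma|\le Cn^{-k}$;
- $\mathbf S(\Gamma_{a,b}x)$ is defined and $\|\partial_b\mathbf S(\Gamma_{a,b}x)-\mathrm{Id}\|\le1/2$ for all $a,b\in B$.

Then $M$ lies in a submanifold of codimension $p$. Let $\nu$ be its surface measure divided by $\det(\nabla\mathbf S\,\nabla\mathbf S^\top)^{1/2}$.

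Define $\iota(x,\theta)=\Gamma_{\theta,\theta_0}x$ on $M\times B$. This map is injective. Indeed, $\iota(x,\theta)=\iota(x',\theta')$ means $x'=\Gamma_{\theta,\theta'}x$. The injective map $b\mapsto\mathbf S(\Gamma_{\theta,b}x)$ then takes the value $\theta_0$ at both $\theta$ and $\theta'$.

For $u=G^{-1}(x,\theta)$ we have $\partial_\theta u=-(\partial_xu)v$. Use $\mathbf S$ as the first $p$ local coordinates of $x$. The Jacobian of $(x,\theta)\mapsto u$ with respect to $\nu(dx)\,d\theta$ is then seen to be $|\det\partial_xu|\,J_S$. So $\iota$ carries $fJ_S\,d\nu\,d\theta$ to the restriction of $P_{\theta_0}$ to its image. Put
$$d\mu=\chi\big((\theta-\hat\theta(x))/\delta_n\big)\,fJ_S\,d\nu\,d\theta .$$
Then $\iota_*\mu\le P_{\theta_0}$, with equality on the image of $\{\chi=1\}$.

That image has overwhelming probability. By Lemma B.1 and (B.3), w.o.p. $|\mathbf S(X)-\theta_0|\le\delta_n/4$, and the derivative of $b\mapsto\mathbf S(\Gamma_{\theta_0,b}X)$ is within $1/2$ of the identity on $B$. The contraction principle gives $\theta^*$ with $|\theta^*-\theta_0|\le\delta_n/2$ such that $X^*=\Gamma_{\theta_0,\theta^*}X$ satisfies $\mathbf S(X^*)=\theta_0$. The estimates above, for words of length at most two, show that $X^*\in M$ w.o.p. Moreover, $|\theta^*-\hat\theta(X^*)|\le\delta_n$ and $\iota(X^*,\theta^*)=X$.

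Thus $\iota_*\mu$ and $P_{\theta_0}$ differ in total variation by $O(n^{-r})$ for every $r$. Under $\mu$, the conditional law of $\theta$ given $x$ is $R_S$. By (B.4),
$$P_{\theta_0}(S\ge\psi_0)=\int\pi(x)\,d\mu+O(n^{-k})=\gamma+O(n^{-k}).\qquad∎$$

### B.4 Proof of Theorem 3.2

Write $s=\theta_0$, $S=S_k$ and $\eta_n=n^{-k-1/2}$. Theorem 2.1 applies by Example (A). We construct from $S$ a cut with defect $O(n^{-k})$.

*Step 1: a good set of samples.* Fix a small closed interval about $s$. Redefine $\hat\theta$ as the critical point of $L(x,\cdot)$ in its interior, on the open set where such a point exists and $\partial_\theta^2L<0$ throughout the interval. The value $S(X)$ depends only on the values of $\hat\theta$ along words of bounded length near $s$. So, w.o.p., it is unchanged.

Now allow words to contain translations $x\mapsto x+t\omega$, with $t$ real and $|\omega|_\infty\le1$. By Assumption A.3, the bounds on $L$ hold w.o.p. simultaneously for all $\omega$. They imply A.2(c) for the new root. The remaining estimates in Lemmas B.1 and B.3 are deterministic consequences of these bounds, so they also hold uniformly in $\omega$.

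For constants $\delta,C$, let $\mathcal G$ be the set of $x$ in the domain of $\mathcal QS$ such that

- $|S(y)-S(x)|\le C|y-x|_\infty$ whenever $|y-x|_\infty\le\delta$;
- $|S-\hat\theta|\le Cn^{-1/2}$ and $|\mathcal QS-S|\le C\eta_n$ at $x$;
- $J_S\le C$ on the window, and $R_S(\cdot\mid x)$ has density at most $C\sqrt n$.

For suitable $\delta,C$, the following holds w.o.p. For $|\theta-s|\le\delta$, the path lies in $\mathcal G\cap[-n,n]^{nd}$, and $S$ increases along it at rate at least $1/2$. In addition, $|S(X)-s|\le\delta_n/8$.

*Step 2: the cut.* Let $g$ be smooth and nondecreasing, with $g=0$ on $(-\infty,-1]$, $g(0)=1/2$ and $g=1$ on $[1,\infty)$. Put $\kappa_0=g((S-s)/\eta_n)$.

The restriction of $\kappa_0$ to $\mathcal G$ has Lipschitz constant $O(1/\eta_n)$. Extend it to $\mathbb R^{nd}$ with the same constant and with values in $[0,1]$. Let $\kappa_1$ be this extension composed with the coordinatewise projection onto $[-n,n]^{nd}$. Paths are increasing, so the variation of $\kappa_1$ along every path is $O(n^2/\eta_n)$.

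Let $Y(x)$ be the sample average of the cut (2.5) for a single observation, after mapping $\mathbb R^d$ coordinatewise onto the cube. It increases from $0$ to $1$ along almost every path, and its mean $y(\theta)$ is continuous and strictly increasing. Choose $\varepsilon>0$ with $|y(s\pm\delta)-y(s)|>4\varepsilon$. Put $\tilde Y=(Y-y(s))/\varepsilon$ and
$$\kappa=\max\big\{\min\{\kappa_1,\,g(\tilde Y+2)\},\ g(\tilde Y-2)\big\}.$$
This is a cut whose variation along every path is polynomially bounded in $n$.

By Hoeffding's inequality and monotonicity, w.o.p. $|\tilde Y|<1$ along the path for $|\theta-s|\le\delta_n$, while $\tilde Y>3$ for $\theta\ge s+\delta$ and $\tilde Y<-3$ for $\theta\le s-\delta$. Let $\Omega_n$ be the intersection of this event with that of Step 1. On $\Omega_n$, $\kappa=\kappa_0$ along the path for $|\theta-s|\le\delta$. Moreover, $\kappa$ rises monotonically from $0$ to $1$ within $|\theta-s|\le\delta_n/2$ and is constant on the rest of the path.

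*Step 3: the defect.* Define
$$h(x,\theta)=1_{\mathcal G}(x)\,\chi\big((\theta-\hat\theta(x))/\delta_n\big)\,\nabla\kappa_0(x)\cdot v(x,\theta).$$
This function is nonnegative and $O(1/\eta_n)$. It vanishes unless $|S(x)-s|\le\eta_n$ and $|\theta-s|\le3\delta_n$. On $\Omega_n$ it equals the derivative of $\kappa$ along the whole path. The polynomial bounds control the complement of $\Omega_n$, so
$$\iint|\nabla\kappa\cdot v-h|\,f\,dx\,d\theta=O(n^{-k}),\qquad\iint hf\,dx\,d\theta=1+o(1).$$

For fixed $x$, the function $hf$ is a multiple of the density of $R_S(\cdot\mid x)$. Where this multiple is nonzero, $|\mathcal QS(x)-s|=O(\eta_n)$, and so $|\gamma-R_S(\theta\le s\mid x)|=O(n^{-k})$. Consequently
$$\mathcal D_s(\kappa)\le\iint\big|\gamma-R_S((-\infty,s]\mid x)\big|\,hf\,d\theta\,dx+O(n^{-k})=O(n^{-k}).$$

On $\Omega_n$, if $X\in E_s\triangle\{S\ge s\}$ then $|1_{E_s}(X)-\kappa(X)|\ge1/2$. Theorem 2.1(a) completes the proof. ∎

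## References

- Barndorff-Nielsen, O. E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika* 73, 307–322.
- Basu, D. (1964). Recovery of ancillary information. *Sankhyā A* 26, 3–16.
- Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.
- Borgert, J. E. and Hannig, J. (2024). A Bernstein–von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.
- Chatterjee, S., Peled, R., Peres, Y. and Romik, D. (2010). Gravitational allocation to Poisson points. *Ann. of Math.* 172, 617–671.
- Datta, G. S. and Mukerjee, R. (2004). *Probability Matching Priors: Higher Order Asymptotics*. Springer.
- DiCiccio, T. J., Martin, M. A. and Stern, S. E. (2001). Simple and accurate one-sided inference from signed roots of likelihood ratios. *Canad. J. Statist.* 29, 67–76.
- Fisher, R. A. (1930). Inverse probability. *Proc. Cambridge Philos. Soc.* 26, 528–535.
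- Fraser, A. M., Fraser, D. A. S. and Staicu, A.-M. (2010). Second order ancillary: a differential view from continuity. *Bernoulli* 16, 1208–1223.
- Fraser, D. A. S., Reid, N., Marras, E. and Yi, G. Y. (2010). Default priors for Bayesian and frequentist inference. *J. R. Stat. Soc. B* 72, 631–654.
- Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.
- Hannig, J. (2013). Generalized fiducial inference via discretization. *Statist. Sinica* 23, 489–514.
- Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111, 1346–1361.
- Hirsch, M. W. (1988). Systems of differential equations which are competitive or cooperative. III. Competing species. *Nonlinearity* 1, 51–71.
- Lee, S. M. S. and Young, G. A. (2005). Parametric bootstrapping with nuisance parameters. *Statist. Probab. Lett.* 71, 143–153.
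- Lindqvist, B. H. and Taraldsen, G. (2005). Monte Carlo conditioning on a sufficient statistic. *Biometrika* 92, 451–464.
- Liu, Y., Hannig, J. and Murph, A. C. (2022). A geometric perspective on Bayesian and generalized fiducial inference. arXiv:2210.05462.
- Nazarov, F., Sodin, M. and Volberg, A. (2007). Transportation to random zeroes by the gradient flow. *Geom. Funct. Anal.* 17, 887–935.
- Ong, S. H. and Mukerjee, R. (2010). Data-dependent probability matching priors of the second order. *Statistics* 44, 291–302.
- Orso, S., Karemera, M., Victoria-Feser, M.-P. and Guerrier, S. (2024). An accurate percentile method for parametric inference based on asymptotically biased estimators. arXiv:2405.05403.
- Pal Majumder, A. and Hannig, J. (2016). Higher order asymptotics of generalized fiducial distribution. arXiv:1608.07186.
- Smirnov, S. K. (1994). Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. *St. Petersburg Math. J.* 5, 841–867.
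- Smith, H. L. (1995). *Monotone Dynamical Systems*. American Mathematical Society.
- Stein, C. (1985). On the coverage probability of confidence sets based on a prior distribution. *Banach Center Publ.* 16, 485–514.
- Sweeting, T. J. (2005). On the implementation of local probability matching priors for interest parameters. *Biometrika* 92, 47–57.
- Taraldsen, G. and Lindqvist, B. H. (2018). Conditional fiducial models. *J. Statist. Plann. Inference* 195, 141–152.
- Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. R. Stat. Soc. B* 25, 318–329.
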